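# Optimal Frictions in Anonymous Exchange Markets with Voluntary Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a cost an anonymous allocation mechanism can deduct from a pool of risky endowments, if agents must be willing to join and must not gain by splitting their endowments among several accounts. Endowments are bounded and arbitrarily dependent, pools may have any size, and each additional account costs $\kappa$. The mechanism must be acceptable, in every pool, to an agent with one given smooth, increasing, risk-averse utility on the real line. We construct a mechanism that maximizes the expected frictional cost in all pools at once, up to $\kappa$ per agent. For large stakes it converges to a Robust Conditional Mean Allocation mechanism of Ghossoub, Principi, and Wang, whose ambiguity set we identify. Under constant absolute risk aversion $\gamma$, this set is the relative entropy ball of radius $\gamma\kappa$, and the two mechanisms differ by at most $\kappa$ at all stakes. We obtain the exact coefficient of $\sqrt\kappa$ in the maximal cost as $\kappa\to0$, and we show that no friction is possible when $\kappa=0$. Finally, for a continuously distributed aggregate, every anonymous robust conditional mean other than the conditional mean itself gives some agent, in some pool, a payoff that her endowment strictly dominates in the first order.

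*Key Words and Phrases:* Allocation Mechanisms, Frictional Participation, Individual Rationality, Conditional Mean Risk Sharing, False Identities.

*JEL Classification:* D47, D81, G22. *2020 Mathematics Subject Classification:* 46A22, 91B03, 91B05.

## 1. Introduction

A platform that pools risks and keeps part of the proceeds is constrained in two ways. Its members can stay out, and, since they are anonymous, they can present one endowment as several. This paper determines what the platform can keep under these two constraints, and which mechanism achieves it.

The frictionless benchmark is the *Conditional Mean Risk Sharing* (CMRS) rule, which pays each agent the conditional expectation of her endowment given the aggregate (Denuit and Dhaene [5]; Denuit et al. [6]). Jiao et al. [10] characterize it among the rules that distribute the entire aggregate. In particular, their Theorem 3 shows that it is the only such rule that satisfies two anonymity axioms and benefits all risk-averse agents.

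Ghossoub, Principi, and Wang [9] allow part of the aggregate to be withheld. Their axiom of *Frictional Participation* states that dividing an endowment cannot lower its cost. Together with eight other conditions, it characterizes the *Robust Conditional Mean Allocation* mechanisms, which pay a worst-case conditional expectation over an ambiguity set. The ambiguity set is left unspecified, and preferences do not enter the characterization. That agents benefit when a suitable cost is deducted is shown in [9] through examples. It remains to say which costs are suitable, and whether a platform would choose a robust conditional mean at all.

We answer both questions for bounded endowments and pools of arbitrary size. We retain the two anonymity axioms of [9], and we let each additional account cost $\kappa\ge0$, so that $\kappa=0$ gives Frictional Participation. We require individual rationality in every pool for a single utility $u$ on $\mathbb R$, with $u'>0$ and $u''<0$. No monotonicity, continuity, homogeneity, or informational condition is placed on the mechanism.

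Anonymity and the participation of this one agent already force every mechanism to be CMRS less a nonnegative fee, up to conditionally centered noise (Theorem 1). Our main result uses this fact to solve the platform's problem. One explicit mechanism collects the largest possible fee, up to $\kappa$, from every agent, in every pool, and at every value of the aggregate. It is exactly optimal wherever it pays more than the conditional certainty equivalent (Theorem 2). Its large-stakes limit is a robust conditional mean, so the representation of [9] emerges from profit maximization, with a specific ambiguity set (Theorem 3). If $\gamma$ is the infimum of absolute risk aversion, the maximal expected cost in a pool $(X_1,\dots,X_n)$ with aggregate $S$ is
$$
\sqrt{2\gamma\kappa}\,\sum_{i=1}^n\mathbb E\Big[\sqrt{\operatorname{Var}(X_i|S)}\Big]+o(\sqrt\kappa)\qquad\text{as }\kappa\downarrow0
$$
(Theorem 4).

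A positive cost of identities is thus needed to sustain any friction. When $\kappa=0$, we obtain a characterization of CMRS in which full allocation, actuarial fairness, and Operational Anonymity are all conclusions (Theorem 5). Abandoning expected utility does not restore frictions. If the aggregate is continuously distributed, the mechanisms characterized in [9, Theorem 2] either coincide with CMRS or produce a stochastically dominated payoff (Theorem 6).

The closest work on splitting concerns capital requirements. Tsanakas [17] observes that convex risk measures can reward unlimited fragmentation, Wang [19] studies the resulting regulatory arbitrage, and Liebrich and Svindland [13] introduce a cost of creating subsidiaries. There the valuation functional is given. Here it is the unknown, and even the role of conditioning on the aggregate has to be derived. Costly false identities are studied in other design problems by Wagman and Conitzer [18] and by Mazorra and Della Penna [14].

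Section 2 describes the economy, and Section 3 contains the main results. Section 4 draws their consequences for risk-sharing rules. Section 5 gives two examples, Section 6 discusses the methods, and Section 7 concludes. The proofs are in the Appendices.

## 2. The Economy

### 2.1. Pools and Allocation Mechanisms

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and let $\mathcal X=L^\infty(\mathcal F)$. Relations between random variables hold almost surely, and suprema and infima of families of random variables are essential ones. A *pool* is a vector $\boldsymbol X=(X_1,\dots,X_n)\in\mathcal X^n$, for any $n\ge2$. Its entries are *accounts*, and its aggregate is $S^{\boldsymbol X}=\sum_iX_i$. We write $S$ when the pool is clear. Positive values are gains.

**Definition 1.** An *allocation mechanism* $H$ assigns to each pool $\boldsymbol X\in\mathcal X^n$ payoffs $H_1(\boldsymbol X),\dots,H_n(\boldsymbol X)\in L^1(\mathcal F)$ such that the *global frictional cost*
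$$
\mathcal C^{\boldsymbol X}(H):=S^{\boldsymbol X}-\sum_{i=1}^nH_i(\boldsymbol X)
$$
is nonnegative.

This is the notion of [9] with trivial target information and two changes: endowments are bounded, and the number of accounts is not fixed. The CMRS rule is $H_i(\boldsymbol X)=\mathbb E[X_i|S]$.

Let $\triangle(S)$ be the set of probability measures $Q\ll\mathbb P$ that agree with $\mathbb P$ on $\sigma(S)$. An *anonymous robust conditional mean* is a mechanism of the form
$$
H_i(\boldsymbol X)=\inf_{Q\in\mathcal Q(S)}\mathbb E^Q[X_i|S],\qquad\emptyset\ne\mathcal Q(S)\subseteq\triangle(S).
$$
This is the representation obtained in [9, Theorem 2].

### 2.2. Preferences

Throughout, $u:\mathbb R\to\mathbb R$ is a fixed, twice continuously differentiable utility with $u'>0$ and $u''<0$. Set
$$
\gamma:=\inf_{x\in\mathbb R}\frac{-u''(x)}{u'(x)}\ge0 .
$$
For $Y,S\in\mathcal X$ and $a>0$, define the conditional certainty equivalents
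$$
c(Y|S):=u^{-1}\big(\mathbb E[u(Y)|S]\big),\qquad e_a(Y|S):=-\frac1a\log\mathbb E\big[e^{-aY}\big|S\big].
$$

## 3. Optimal Allocation Mechanisms with Frictions

### 3.1. Axioms and Properties

Each condition below is imposed on all pools and all accounts. The first two are the anonymity axioms of [9], stated for a variable population.

**Axiom (Agent Anonymity – AA).** For every permutation $\pi$, $H_i(X_{\pi(1)},\dots,X_{\pi(n)})=H_{\pi(i)}(\boldsymbol X)$.

**Axiom (Operational Anonymity – OA).** In a pool with at least three accounts, replacing two accounts by their sum leaves the payoffs of the other accounts unchanged.

Under AA and OA, merging all accounts but one gives
$$
H_i(\boldsymbol X)=h_S(X_i),\qquad\text{where }h_S(X):=H_1(X,S-X).\tag{1}
$$

**Axiom (Frictional Participation with Identity Cost $\kappa$ – FP$_\kappa$).** If $\boldsymbol X'$ is obtained from $\boldsymbol X$ by replacing $X_i$ with $N$ accounts that sum to $X_i$, indexed by a set $J$, then
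$$
H_i(\boldsymbol X)\ge\sum_{j\in J}H_j(\boldsymbol X')-(N-1)\kappa .
$$

Here $\kappa\ge0$ is the agent's own expense of maintaining an extra identity, and it is not revenue for the platform. For $\kappa=0$ and $N=2$, this is the Frictional Participation axiom of [9] when empty accounts receive nothing. Under OA, the case $N=2$ implies the general one.

**Axiom (Voluntary Participation – VP).** $\mathbb E[u(H_i(\boldsymbol X))]\ge\mathbb E[u(X_i)]$.

VP is an ex ante requirement and involves only the utility $u$. It applies to every account, since an anonymous platform cannot tell a whole endowment from a piece of one.

**Terminology.** A mechanism is *$\kappa$-admissible* if it satisfies AA, OA, FP$_\kappa$, and VP. The value of the platform's problem is
$$
\Pi_\kappa(\boldsymbol X):=\sup\big\{\mathbb E[\mathcal C^{\boldsymbol X}(H)]:H\text{ is }\kappa\text{-admissible}\big\}.
$$

The following properties come from [9, 10]. They are not part of admissibility.

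**Property (Information Anonymity – IA).** $H_i(\boldsymbol X)$ is $\sigma(S)$-measurable.

**Property (Information Backtracking – IB).** If $X_i$ is $\sigma(S)$-measurable, then $H_i(\boldsymbol X)=X_i$.

**Property (Risk Fairness – RF).** $H_i(\boldsymbol X)\ge\operatorname{ess\,inf}X_i$.

### 3.2. Participation and the Conditional Mean

Since VP only concerns expected utility, it appears to let the platform subsidize an agent in some states and overcharge her in others. Anonymity rules out such subsidies.

**Theorem 1.** *If $H$ satisfies AA, OA, and VP, then it satisfies IB, and for every pool and every $i$,*
$$
\mathbb E[H_i(\boldsymbol X)|S]\le\mathbb E[X_i|S].
$$

Frictional Participation is not assumed here. The conditional mean under $\mathbb P$ is therefore the benchmark for anonymous frictions of any form, once VP holds.

### 3.3. The Optimal Mechanism

For $X,S\in\mathcal X$ and $N\ge1$, let
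$$
v_N(X|S):=\sup\Big\{\sum_{k=1}^Nc(Y_k|S):Y_k\in\mathcal X,\ \sum_{k=1}^NY_k=X\Big\}-(N-1)\kappa .
$$
This is what an agent could obtain from $N$ accounts if each were paid its conditional certainty equivalent. Define
$$
H_i^\kappa(\boldsymbol X):=\sup_{N\ge1}v_N(X_i|S).\tag{2}
$$

**Theorem 2.** *Let $\kappa\ge0$.*

*(i) $H^\kappa$ is $\kappa$-admissible and satisfies IA, IB, and RF.*

*(ii) For every $\kappa$-admissible $H$, every pool, and every $i$,*
$$
\mathbb E[H_i(\boldsymbol X)|S]\ \ge\ \sup_{N\ge2}v_N(X_i|S)\ \ge\ H_i^\kappa(\boldsymbol X)-\kappa .
$$
*On the event $\{H_i^\kappa(\boldsymbol X)>c(X_i|S)\}$, the middle term equals $H_i^\kappa(\boldsymbol X)$.*

*In particular, $0\le\Pi_\kappa(\boldsymbol X)-\mathbb E[\mathcal C^{\boldsymbol X}(H^\kappa)]\le n\kappa$ for all $\boldsymbol X\in\mathcal X^n$.*

The same mechanism serves all pools, so the platform needs no prior over the pools that it will face. Moreover, $H_i^\kappa(\boldsymbol X)\ge c(X_i|S)$, so every agent who is more risk averse than $u$ also participates. Theorem 2 thus covers heterogeneous populations whose least risk-averse type is $u$.

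### 3.4. Representation as a Robust Conditional Mean

Consider the ambiguity set
$$
\mathcal Q_\kappa(S):=\big\{Q\in\triangle(S):c(Y|S)\le\mathbb E^Q[Y|S]+\kappa\ \text{ for all }Y\in\mathcal X\big\}.
$$
It consists of the pricing models under which no payoff is worth more to the agent than its price plus the cost of one identity. It contains $\mathbb P$. Let
$$
R_i^\kappa(\boldsymbol X):=\inf_{Q\in\mathcal Q_\kappa(S)}\mathbb E^Q[X_i|S].
$$

**Theorem 3.** *Let $\kappa\ge0$.*

*(i) For every pool, $H_i^\kappa(\boldsymbol X)\le R_i^\kappa(\boldsymbol X)+\kappa$, and*
$$
\frac1mH_i^\kappa(m\boldsymbol X)\longrightarrow R_i^\kappa(\boldsymbol X)\quad\text{a.s., as the integer }m\to\infty .
$$

*(ii) If $u(x)=-e^{-\gamma x}$ with $\gamma>0$, then*
$$
H_i^\kappa(\boldsymbol X)=\sup_{N\ge1}\big\{e_{\gamma/N}(X_i|S)-(N-1)\kappa\big\},
$$
$$
\mathcal Q_\kappa(S)=\Big\{Q\in\triangle(S):\mathbb E\Big[\frac{dQ}{d\mathbb P}\log\frac{dQ}{d\mathbb P}\,\Big|\,S\Big]\le\gamma\kappa\Big\},
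$$
*and $R_i^\kappa\le H_i^\kappa\le R_i^\kappa+\kappa$ in every pool.*

Nobody in this economy doubts the model $\mathbb P$. The worst-case form comes from the threat of splitting, and the size of the ambiguity set is fixed by risk aversion and the cost of an identity. In case (ii), $R^\kappa$ is, up to sign conventions, a conditional version of the Entropic Value-at-Risk of Ahmadi-Javid [1] and Föllmer and Knispel [8]. It need not satisfy VP itself, but a rebate of at most $\kappa$ per account turns it into $H^\kappa$.

### 3.5. The Size of the Optimal Friction

**Theorem 4.** *For every pool and every $i$, as $\kappa\downarrow0$,*
$$
\frac{\mathbb E[X_i|S]-H_i^\kappa(\boldsymbol X)}{\sqrt\kappa}\longrightarrow\sqrt{2\gamma\operatorname{Var}(X_i|S)}\quad\text{in }L^\infty .
$$
*Consequently,*
$$
\lim_{\kappa\downarrow0}\frac{\Pi_\kappa(\boldsymbol X)}{\sqrt\kappa}=\sqrt{2\gamma}\,\sum_{i=1}^n\mathbb E\Big[\sqrt{\operatorname{Var}(X_i|S)}\Big].
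$$

Only the infimum of absolute risk aversion matters, because an agent can move cash between her accounts and present her risk at any wealth level. Whenever the limit is positive, the gap $n\kappa$ in Theorem 2 is of lower order than the revenue.

## 4. A Risk-Sharing Perspective

We now remove OA. Let $\widetilde\Pi_\kappa(\boldsymbol X)$ be the supremum of $\mathbb E[\mathcal C^{\boldsymbol X}(H)]$ over all mechanisms that satisfy AA, FP$_\kappa$, and VP.

**Theorem 5.** *(i) If $H$ satisfies AA, FP$_0$, and VP, then it satisfies OA, its frictional cost is zero, and $\mathbb E[H_i(\boldsymbol X)|S]=\mathbb E[X_i|S]$ in every pool. Hence CMRS is the only mechanism that satisfies AA, FP$_0$, VP, and IA.*

*(ii) For every pool,*
$$
\limsup_{\kappa\downarrow0}\frac{\widetilde\Pi_\kappa(\boldsymbol X)}{\sqrt\kappa}\le\sqrt{2\gamma}\,\sum_{i=1}^n\sqrt{\mathbb E[\operatorname{Var}(X_i|S)]}.
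$$

Compared with [10, Theorem 3], part (i) asks for the consent of one risk-averse agent instead of all of them. It also replaces full allocation and OA by a one-sided condition on splitting. The two results are not nested, since [10] treats integrable risks and a fixed population, and does not assume AA.

The bound in (ii) equals the limit in Theorem 4 when the conditional variances are constant. In such pools, imposing OA costs the platform nothing to leading order.

The next result involves no utility function. We say that $X$ *strictly dominates* $Y$ if $\mathbb P(X\le x)\le\mathbb P(Y\le x)$ for all $x$, with strict inequality for some $x$.

**Theorem 6.** *Let $H$ satisfy AA, OA, FP$_0$, IA, and RF, and let $S\in\mathcal X$ have a continuous distribution function. Then exactly one of the following holds:*

*(i) $H$ coincides with CMRS on all pools with aggregate $S$.*

*(ii) In some pool with aggregate $S$, some $X_i$ strictly dominates $H_i(\boldsymbol X)$.*

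Every anonymous robust conditional mean satisfies these hypotheses. Unless it equals CMRS at $S$, it is therefore refused in some pool by every agent who strictly respects first-order dominance. The proof needs only three accounts, so for bounded $S$ it also applies to the fixed population of [9]. Continuity cannot be dropped: if $S$ is constant, the payoff $\frac12(\mathbb E[X_i]+\operatorname{ess\,inf}X_i)$ is never strictly dominated.

**Remark 1.** Example 1 of [9] has positive endowments and a utility with constant relative risk aversion, so it lies outside our setting. The difference matters. Restrict endowments to be positive and bounded away from zero, and let $\bar c$ be the unconditional certainty equivalent of such a utility. Since $\bar c$ is superadditive and positively homogeneous, the mechanism $H_i(\boldsymbol X)=S\,\bar c(X_i)/\bar c(S)$ satisfies AA, OA, FP$_0$, and VP on that domain. It generally has a positive cost, and it violates IB.

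## 5. Two Examples

In both examples, $W$ is uniform on $[0,1]$, and $Z$ is independent of $W$ and equals $\pm1$ with equal probabilities.

### 5.1. Mean-Deviation Allocation Mechanisms

By Theorem 4, the optimal mechanism has, to leading order, the mean-deviation form considered in [9, Section 5.1]. The deviation is the conditional standard deviation, and the loading is $\sqrt{2\gamma\kappa}$.

For instance, take the pool $(W+1000Z,\,W-1000Z)$, exponential utility with $\gamma=0.001$, and $\kappa=1$. Each agent would pay up to $1000\log\cosh1\approx433.78$ to shed the risk $1000Z$. The fee under $H^\kappa$ is
$$
\min_{N\ge1}\big\{1000N\log\cosh(1/N)+N-1\big\}\approx43.72,
$$
attained at $N=22$. By Theorem 2(ii), no admissible mechanism has a higher expected fee. The leading term in Theorem 4 is $44.72$.

### 5.2. Expected-Shortfall Allocation Mechanisms

The mechanism of [9, Section 5.2] uses the measures $Q\in\triangle(S)$ with $dQ/d\mathbb P\le1/\lambda$. Let $\lambda\in(1/2,1)$ and $t=(1-\lambda)/\lambda$, and consider
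$$
X_1=W(1+tZ),\qquad X_2=W(1-tZ).
$$
Then $S=2W$ and $\inf_Q\mathbb E^Q[\pm Z|S]=-t$, so each agent receives $(1-t^2)W$. For $x\ge0$,
$$
\mathbb P(X_i\le x)=\frac12\min\Big\{1,\frac x{1+t}\Big\}+\frac12\min\Big\{1,\frac x{1-t}\Big\}\le\min\Big\{1,\frac x{1-t^2}\Big\}.
$$
The right side is the distribution function of the payoff, and the means differ. Thus both agents are strictly worse off in the first order, although $Z$ is fully insured. Such a pool exists however close $\lambda$ is to one.

## 6. A Discussion of the Mathematical Contribution

The central step is a rigidity property of additive operators. Classical characterizations of conditional expectation assume positivity, contractivity, or idempotence; see Andô [4] and [10, Theorem 2]. We show that an additive operator $K$ that fixes $S$ and never lowers one expected utility must satisfy $\mathbb E[KX|S]=\mathbb E[X|S]$. The argument uses the completeness of the functions $u'(aS+b)$, which we prove by the differentiation method of Leshno et al. [12]. As in [9], additive operators are reached through a Hahn–Banach–Kantorovich extension. Here they are obtained from feasibility alone, over the rationals.

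The envelope (2) is a conditional version of the splitting problems in [13, 17, 19], and $\mathcal Q_\kappa(S)$ resembles the utility-based good-deal sets of Klöppel and Schweizer [11]. The new point is that this envelope bounds all admissible mechanisms at each value of the aggregate, although participation is only required ex ante.

Theorem 6 builds on an idea of Pomatto et al. [15]: independent noise can turn a gap in means into first-order dominance. Our noise has to be a bounded function of the aggregate, so we make it multiplicative and construct it with Lyapunov's theorem.

## 7. Conclusion

When an anonymous mechanism must be acceptable in every pool, the friction that it can sustain is governed by the cost of an identity. We have found the optimal mechanism up to that cost per account, and its large-stakes limit is a robust conditional mean with an explicit ambiguity set. Two questions remain open. One is the exact leading constant without OA when conditional variances are random; Theorems 4 and 5 bound it from both sides. The other is the optimal mechanism when the number of accounts is capped or endowments are unbounded.

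## Appendix A. Order-Theoretic Background

Recall that a nonempty family in $L^1(\mathcal G)$ with an integrable upper bound has a supremum in $L^1(\mathcal G)$, and that additive maps are linear over $\mathbb Q$. The first lemma is the Hahn–Banach–Kantorovich theorem [3, Theorem 1.25] with rational scalars.

**Lemma A.1.** *Let $\mathcal G\subseteq\mathcal F$ be a $\sigma$-algebra. Let $p:\mathcal X\to L^1(\mathcal G)$ be superadditive, with $p(qX)=qp(X)$ for all rational $q>0$. For each $X_0\in\mathcal X$ there is an additive $K:\mathcal X\to L^1(\mathcal G)$ with $K\ge p$ and $KX_0=p(X_0)$.*

*Proof.* We have $p(0)=0$ and $p(-X_0)\le-p(X_0)$. Hence $K(qX_0):=qp(X_0)$ dominates $p$ on $\mathbb QX_0$. Suppose that $K\ge p$ is additive on a rational subspace $E$, and let $X\notin E$. For $Y,Y'\in E$, superadditivity gives
$$
p(Y+X)-KY\le KY'-p(Y'-X).
$$
Let $Z$ be the supremum of the left side over $Y\in E$. Then $KY\pm Z\ge p(Y\pm X)$ for all $Y\in E$. By homogeneity, $K(Y+qX):=KY+qZ$ dominates $p$ on $E+\mathbb QX$. Zorn's lemma completes the proof. ∎

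**Lemma A.2.** *Suppose that $h:\mathcal X\to L^1(\mathcal F)$ satisfies*
$$
\sum_{k=1}^Nh(Y_k)\le0\quad\text{whenever }N\ge1\text{ and }\sum_{k=1}^NY_k=0.\tag{3}
$$
*Then there is an additive $K:\mathcal X\to L^1(\mathcal F)$ with $K\ge h$.*

*Proof.* Set
$$
p(X):=\sup\Big\{\frac1m\sum_{k=1}^Nh(Y_k):m,N\ge1\text{ integers},\ \sum_{k=1}^NY_k=mX\Big\}.
$$
Clearly $p\ge h$. Appending $m$ copies of $-X$ and using (3) gives $p(X)\le-h(-X)$, so $p(X)$ is integrable.

Given lists that sum to $mX$ and $m'X'$, take $m'$ copies of the first and $m$ copies of the second. The combined list sums to $mm'(X+X')$, which shows that $p$ is superadditive. Repeating a list also gives $p(qX)\ge qp(X)$ for rational $q>0$, and applying this to $1/q$ gives equality. Lemma A.1 now applies. ∎

## Appendix B. Proofs and Auxiliary Results

We use Pratt's comparison theorem [16] in the following form. If $-u''/u'\ge a>0$ on an interval, then $u$ is an increasing concave function of $-e^{-ax}$ there. By Jensen's inequality, certainty equivalents under $u$ of variables with values in that interval are at most those under $-e^{-ax}$. This also holds conditionally, and the comparison is reversed if $-u''/u'\le a$.

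**Lemma B.1.** *Let $X,S\in\mathcal X$, $\mu=\mathbb E[X|S]$, $V=\operatorname{Var}(X|S)$, and $b=2\|X\|_\infty$. For all $a>0$,*
$$
\frac a2e^{-ab}\,V\le\mu-e_a(X|S)\le\frac a2e^{ab}\,V .
$$

*Proof.* Work with a regular conditional distribution of $X$ given $S$, and let $\Lambda(s)=\log\mathbb E[e^{-s(X-\mu)}|S]$. Then $\Lambda(0)=\Lambda'(0)=0$ and $\mu-e_a(X|S)=\Lambda(a)/a$. For $s\in[0,a]$, $\Lambda''(s)$ is the variance of $X$ under a tilted law whose density lies in $[e^{-ab},e^{ab}]$. A variance is a minimal mean squared deviation, so $e^{-ab}V\le\Lambda''(s)\le e^{ab}V$. Integrating twice gives the claim. ∎

### B.1. Proof of Theorem 1

Fix $S$, and write $h=h_S$ as in (1). By VP and strict monotonicity of $u$,
$$
h(Y)\le Y\implies h(Y)=Y.\tag{4}
$$

*Step 1: An additive majorant.* Suppose that $\sum_kY_k=0$. The pool made of $S$ and $m$ copies of each $Y_k$ has aggregate $S$, so
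$$
h(S)+m\sum_kh(Y_k)\le S .
$$
Letting $m\to\infty$ proves (3). By Lemma A.2 there is an additive $K\ge h$, and by VP,
$$
\mathbb E[u(KX)]\ge\mathbb E[u(X)]\quad\text{for all }X\in\mathcal X.\tag{5}
$$

*Step 2: $K$ fixes $S$ and $1$.* By (3) and (4), $h(0)=0$. The pool $(S,0)$ then gives $h(S)\le S$, so $h(S)=S$. By (3) and (4) again, $h(-S)=-S$. Thus $KS\ge S$ and $-KS\ge-S$, that is, $KS=S$.

By (5) and Jensen's inequality,
$$
u(\pm\mathbb E[K1])\ge\mathbb E[u(\pm K1)]\ge u(\pm1).
$$
Hence $\mathbb E[K1]=1$ and Jensen's inequality is an equality. Strict concavity gives $K1=1$.

*Step 3: First-order conditions.* Fix $X\in\mathcal X$. Let $a,b,t$ be rational and put $Y=aS+b$. Then $K(Y+tX)=Y+tKX$. Concavity and (5) yield
$$
t\,\mathbb E[u'(Y)KX]\ge\mathbb E[u(Y+tKX)-u(Y)]\ge\mathbb E[u(Y+tX)-u(Y)].
$$
Divide by $t$ and let $t\to0$ from each side. With $D:=KX-X\in L^1$, we obtain
$$
\mathbb E[u'(aS+b)D]=0.\tag{6}
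$$
Since $S$ is bounded, (6) extends to all real $a,b$ by dominated convergence.

*Step 4: Completeness.* Let $g$ be the convolution of $u'$ with a smooth, compactly supported probability density. By Fubini's theorem, (6) holds with $g$ in place of $u'$. Differentiating $k$ times in $a$ at $a=0$ gives
$$
g^{(k)}(b)\,\mathbb E[S^kD]=0\quad\text{for all }b\in\mathbb R\text{ and }k\ge0 .
$$
The function $g$ is positive and strictly decreasing on $\mathbb R$, so it is not a polynomial, and no $g^{(k)}$ vanishes identically. Therefore $\mathbb E[S^kD]=0$ for all $k$. By the Weierstrass theorem, the compactly supported signed measure $B\mapsto\mathbb E[D\mathbf 1_{\{S\in B\}}]$ is zero. Thus
$$
\mathbb E[h(X)|S]\le\mathbb E[KX|S]=\mathbb E[X|S].
$$

*Step 5: IB.* If $X$ is $\sigma(S)$-measurable, then $\mathbb E[u'(X)(h(X)-X)]\le0$ by Step 4. Also
$$
u(h(X))\le u(X)+u'(X)(h(X)-X),
$$
with strict inequality where $h(X)\ne X$. VP therefore forces $h(X)=X$. ∎

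### B.2. Proof of Theorem 2

(i) Jensen's inequality gives $c(Y|S)\le\mathbb E[Y|S]$. Hence
$$
c(X_i|S)\le H_i^\kappa(\boldsymbol X)\le\mathbb E[X_i|S].
$$
The upper bound shows that $H^\kappa$ is an allocation mechanism. The lower bound gives VP and RF, and the two bounds together give IB. AA, OA, and IA are clear from (2).

For FP$_\kappa$, split $X_i$ into $N$ accounts and decompose the $j$th into $N_j$ parts. Together these form a decomposition of $X_i$ into $\sum_jN_j$ parts. Since $\sum_jN_j-1=\sum_j(N_j-1)+(N-1)$, taking suprema over the $N$ decompositions gives FP$_\kappa$.

(ii) Fix $S$ and write $h=h_S$. Let $N\ge2$, $Y_1+\dots+Y_N=X$, and $\mu=\mathbb E[X|S]$. Fix $A\in\sigma(S)$ with $\mathbb P(A)>0$. We build a split of $X$ whose accounts have almost nothing to gain from the mechanism outside $A$. For $M>0$, set
$$
Y_1^M:=Y_1\mathbf 1_A+(X+M)\mathbf 1_{A^c},\qquad Y_k^M:=Y_k\mathbf 1_A-\frac M{N-1}\mathbf 1_{A^c}\quad(k\ge2).
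$$
These accounts sum to $X$. Put $\varepsilon_M:=\mathbb E[u(\mu+M)-u(X+M)]$. By Jensen's inequality and concavity,
$$
0\le\varepsilon_M\le\mathbb E[u'(X+M)(\mu-X)].
$$
The function $u'$ has a finite limit at $+\infty$, and $\mathbb E[\mu-X]=0$. Hence $\varepsilon_M\to0$ as $M\to\infty$.

For every $k$, conditional Jensen and Theorem 1 give
$$
\mathbb E\big[u(h(Y_k^M))\mathbf 1_{A^c}\big]\le\mathbb E\big[u(\mathbb E[Y_k^M|S])\mathbf 1_{A^c}\big]\le\mathbb E\big[u(Y_k^M)\mathbf 1_{A^c}\big]+\varepsilon_M .
$$
For $k\ge2$, the last step holds because $Y_k^M$ is constant on $A^c$. For $k=1$, it holds because $u(\mu+M)-\mathbb E[u(X+M)|S]$ is nonnegative with mean $\varepsilon_M$.

Subtracting this inequality from VP and applying Jensen's inequality on $A$, we get
$$
u\big(\mathbb E[h(Y_k^M)|A]\big)\ge\mathbb E[u(Y_k)|A]-\frac{\varepsilon_M}{\mathbb P(A)}.
$$
By FP$_\kappa$, $h(X)\ge\sum_kh(Y_k^M)-(N-1)\kappa$. Averaging over $A$ and letting $M\to\infty$ yields
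$$
\mathbb E[h(X)|A]\ge\sum_{k=1}^Nu^{-1}\big(\mathbb E[u(Y_k)|A]\big)-(N-1)\kappa.\tag{7}
$$

Suppose that $\mathbb E[h(X)|S]<\sum_kc(Y_k|S)-(N-1)\kappa$ with positive probability. Then there are rationals $q_1,\dots,q_N$ such that
$$
A:=\Big\{c(Y_k|S)>q_k\text{ for all }k,\ \ \mathbb E[h(X)|S]<\sum_kq_k-(N-1)\kappa\Big\}
$$
has positive probability. For this $A$ we have $\mathbb E[u(Y_k)|A]>u(q_k)$ for all $k$, which contradicts (7). Taking suprema over decompositions and over $N\ge2$ proves the first inequality in (ii).

The decomposition $X=X+0$ shows that $v_2\ge v_1-\kappa$, which gives the second inequality. Finally, $v_1=c(X|S)$, so the term $N=1$ can be dropped from (2) wherever the supremum exceeds it. The bound on $\Pi_\kappa$ follows by taking expectations and summing over $i$. ∎

### B.3. Proof of Theorem 3

(i) Fix $S$ and let $g(X):=\sup_Nv_N(X|S)-\kappa$. By Theorem 2(i) and its proof, $g$ is superadditive and
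$$
c(X|S)-\kappa\le g(X)\le\mathbb E[X|S].\tag{8}
$$
By Fekete's lemma, applied pointwise,
$$
r(X):=\lim_{m\to\infty}\frac{g(mX)}m=\sup_{m\ge1}\frac{g(mX)}m
$$
exists almost surely. The map $r$ is superadditive and homogeneous for positive rationals, and $r\ge g$. By (8), it is nonnegative on nonnegative variables and fixes every bounded $\sigma(S)$-measurable variable. Since $\sigma(mS)=\sigma(S)$, it suffices to prove that
$$
r(X)=\inf_{Q\in\mathcal Q_\kappa(S)}\mathbb E^Q[X|S].
$$

Let $Q\in\mathcal Q_\kappa(S)$. Summing its defining inequality over the parts of a decomposition gives $g\le\mathbb E^Q[\,\cdot\,|S]$. Hence $r\le\mathbb E^Q[\,\cdot\,|S]$.

Conversely, fix $X$. Lemma A.1 gives an additive $K:\mathcal X\to L^1(\sigma(S))$ with $K\ge r$ and $KX=r(X)$. Then $K$ is positive, fixes bounded $\sigma(S)$-measurable variables, and satisfies $K\ge c(\,\cdot\,|S)-\kappa$. If $B_j\downarrow\emptyset$, then for every integer $m\ge1$,
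$$
0\le mK\mathbf 1_{B_j}\le\kappa-c(-m\mathbf 1_{B_j}|S)\longrightarrow\kappa\quad\text{as }j\to\infty .
$$
Thus $K\mathbf 1_{B_j}\downarrow0$. Consequently $Q(B):=\mathbb E[K\mathbf 1_B]$ is countably additive, and $Q\in\triangle(S)$. Since $|KY|\le\|Y\|_\infty$, uniform approximation by rational-valued simple functions gives $\mathbb E^Q[Y]=\mathbb E[KY]$ for all $Y\in\mathcal X$.

For $A\in\sigma(S)$, positivity gives $|K(Y\mathbf 1_A)|\le\|Y\|_\infty\mathbf 1_A$, and likewise for $A^c$. Hence $K(Y\mathbf 1_A)=\mathbf 1_AKY$, and therefore $KY=\mathbb E^Q[Y|S]$. It follows that $Q\in\mathcal Q_\kappa(S)$ and $\mathbb E^Q[X|S]=r(X)$.

(ii) Here $c=e_\gamma$. By Hölder's inequality, $\sum_{k=1}^Ne_\gamma(Y_k|S)\le e_{\gamma/N}(X|S)$ whenever $\sum_kY_k=X$, with equality for $Y_k=X/N$. This proves the formula for $H^\kappa$, and it also gives
$$
r(X)=\sup_{t\in\mathbb Q,\ t>0}\big\{e_{\gamma/t}(X|S)-t\kappa\big\}.
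$$
For $N=\lceil t\rceil$ we have $e_{\gamma/t}\le e_{\gamma/N}$ and $t\ge N-1$. Hence $R_i^\kappa\le H_i^\kappa$, and the other bound is in (i).

Finally, let $Q\in\triangle(S)$ have density $D$, so that $\mathbb E[D|S]=1$. The description of $\mathcal Q_\kappa(S)$ follows from the conditional entropy duality (see [7]):
$$
\sup_{Y\in\mathcal X}\big\{e_\gamma(Y|S)-\mathbb E^Q[Y|S]\big\}=\frac1\gamma\,\mathbb E[D\log D|S].
$$
Indeed, "$\le$" is Jensen's inequality under $Q$. For "$\ge$", take $Y=-\gamma^{-1}\log\big((D\vee j^{-1})\wedge j\big)$ and let $j\to\infty$. ∎

### B.4. Proof of Theorem 4

Let $X=X_i$, use the notation of Lemma B.1, and put $F:=\mu-H_i^\kappa(\boldsymbol X)\ge0$.

*Lower bound.* There is nothing to prove if $\gamma=0$. If $\gamma>0$, Pratt's theorem and Hölder's inequality give $v_N(X|S)\le e_{\gamma/N}(X|S)-(N-1)\kappa$. By Lemma B.1,
$$
F\ge\inf_{N\ge1}\Big\{\frac{\gamma V}{2Ne^{\gamma b/N}}+(N-1)\kappa\Big\}.
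$$
Convexity of the exponential gives $Ne^{\gamma b/N}\le x$, where $x:=N-1+e^{\gamma b}$. Hence
$$
F\ge\inf_{x>0}\Big\{\frac{\gamma V}{2x}+x\kappa\Big\}-e^{\gamma b}\kappa=\sqrt{2\gamma\kappa V}-e^{\gamma b}\kappa .
$$

*Upper bound.* Fix $a>a_0>\gamma$, and choose $w$ such that $-u''/u'\le a_0$ on an open interval containing $w$. There is an $N_0$, independent of $\kappa$, such that for $N\ge N_0$ the variable $w+X/N$ takes values in this interval and $a_0e^{a_0b/N}\le a$. Decompose $X$ into $N$ copies of $w+X/N$ and the constant $-Nw$. Pratt's theorem and Lemma B.1 give
$$
H_i^\kappa(\boldsymbol X)\ge e_{a_0/N}(X|S)-N\kappa\ge\mu-\frac{aV}{2N}-N\kappa .
$$
Almost surely this holds for all $N\ge N_0$ at once. Taking $N=N_0+\lceil\sqrt{aV/(2\kappa)}\rceil$ pointwise gives
$$
F\le\sqrt{2a\kappa V}+(N_0+1)\kappa .
$$
Since $V$ is bounded and $a>\gamma$ is arbitrary, the convergence in $L^\infty$ follows. The statement on $\Pi_\kappa$ then follows from Theorem 2. ∎

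### B.5. Proof of Theorem 5

(i) Split $X_i$ into $N$ equal accounts. By VP and Jensen's inequality, each has expected payoff at least $u^{-1}(\mathbb E[u(X_i/N)])$. By FP$_0$,
$$
\mathbb E[H_i(\boldsymbol X)]\ge N\,u^{-1}\big(\mathbb E[u(X_i/N)]\big)\longrightarrow\mathbb E[X_i].
$$
Since $\sum_iH_i(\boldsymbol X)\le S$, we conclude that $\mathbb E[H_i(\boldsymbol X)]=\mathbb E[X_i]$ and $\mathcal C^{\boldsymbol X}(H)=0$ in every pool.

The two sides of FP$_0$ now have equal expectations, so they are equal. Up to relabeling, $\boldsymbol X$ arises from $(X_i,S-X_i)$ by splitting the second account. Therefore
$$
H_i(\boldsymbol X)=S-\sum_{j\ne i}H_j(\boldsymbol X)=S-H_2(X_i,S-X_i),
$$
which implies OA. Theorem 1 and the equality of expectations give $\mathbb E[H_i(\boldsymbol X)|S]=\mathbb E[X_i|S]$. Under IA, $H$ is thus CMRS. Conversely, CMRS satisfies the four conditions by linearity and Jensen's inequality.

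(ii) Let $\kappa_j\downarrow0$, and let $H^{(j)}$ satisfy AA, FP$_{\kappa_j}$, and VP. Fix a pool and an account $X=X_i$, with $\mu$ and $V$ as in Lemma B.1, and write $T_j=H_i^{(j)}(\boldsymbol X)$. It suffices to show that
$$
\limsup_j\kappa_j^{-1/2}\,\mathbb E[\mu-T_j]\le\sqrt{2\gamma\,\mathbb E[V]}.\tag{9}
$$

Fix $w\in\mathbb R$ and $\tau>0$. Put $a=-u''(w)/u'(w)$ and $N=\lceil\tau\kappa_j^{-1/2}\rceil$. Split $X$ into $N$ copies of $w+X/N$ and the constant $-Nw$. By AA the copies receive a common payoff, which we write as $w+G/N$. Write the payoff of the constant account as $-Nw+D$. By FP$_{\kappa_j}$,
$$
T_j\ge G+D-N\kappa_j.\tag{10}
$$

*The case $\gamma=0$.* VP, Jensen's inequality, and Taylor's formula give $\mathbb E[D]\ge0$ and
$$
\mathbb E[G]\ge\mathbb E[X]-\frac{a\operatorname{Var}(X)}{2N}+o(1/N).
$$
Hence the left side of (9) is at most $a\operatorname{Var}(X)/(2\tau)+\tau$. Taking the infimum over $w$ and then over $\tau$ gives zero.

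*The case $\gamma>0$.* By VP and Pratt's theorem, in any pool $\boldsymbol Y$,
$$
\mathbb E\big[\exp\big(-\gamma H_k^{(j)}(\boldsymbol Y)\big)\big]\le\exp(-\gamma\operatorname{ess\,inf}Y_k).\tag{11}
$$
Thus the negative parts of the payoffs are bounded in $L^2$, uniformly in $j$. Since the payoffs sum to at most $S^{\boldsymbol Y}$, so are the positive parts.

Along any free ultrafilter on the indices $j$, all payoffs therefore have weak limits in $L^2$. These limits form an allocation mechanism that satisfies AA and FP$_0$. It also satisfies VP: each set $\{Y\in L^2:\mathbb E[u(Y)]\ge\alpha\}$ is convex, and it is closed by Fatou's lemma applied to $u(0)+u'(0)Y-u(Y)\ge0$, so it is weakly closed. By (i), the limit of $T_j$ has conditional mean $\mu$ given $S$. As the ultrafilter is arbitrary,
$$
\mathbb E[\mu(\mu-T_j)]\longrightarrow0.\tag{12}
$$

Let $L:=u'(w+\mu/N)/u'(w)$. Then $L>0$, and $L=1-a\mu/N+o(1/N)$ in $L^\infty$. The tangent to $u$ at $w+\mu/N$, together with VP and Taylor's formula, gives
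$$
\mathbb E[L(G-\mu)]\ge\frac N{u'(w)}\,\mathbb E\big[u(w+X/N)-u(w+\mu/N)\big]=-\frac{a\,\mathbb E[V]}{2N}+o(1/N).
$$
By (11), $\mathbb E[e^{-\gamma D}]\le1$. The inequality $xy\le x\log x-x+e^y$ for $x>0$ then yields
$$
-\gamma\,\mathbb E[LD]\le\mathbb E[L\log L-L+1]=O(N^{-2}).
$$
Multiplying (10) by $L$ and taking expectations, we obtain
$$
\mathbb E[L(\mu-T_j)]\le\frac{a\,\mathbb E[V]}{2N}+N\kappa_j+o(1/N).
$$
By (12) and the boundedness of $(T_j)$ in $L^2$, the left side equals $\mathbb E[\mu-T_j]+o(1/N)$. Hence the left side of (9) is at most $a\,\mathbb E[V]/(2\tau)+\tau$. Taking the infimum over $\tau$ and $w$ proves (9). ∎

### B.6. Proof of Theorem 6

CMRS preserves means, so (i) excludes (ii). Assume that (ii) fails, and write $h=h_S$. Then (4) holds again: if $h(Y)\le Y$ and $h(Y)\ne Y$, then $Y$ strictly dominates its payoff in the pool $(Y,S-Y)$.

*Step 1: Basic properties.* By FP$_0$, $h$ is superadditive. With RF, this gives $h(0)=0$ and $h(Y)+h(-Y)\le0$. It also shows that $h$ is monotone and that $h(Y+q)=h(Y)+q$ for constants $q$. In particular, $h$ is $1$-Lipschitz on $L^\infty$.

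*Step 2: Backtracking and locality.* Let $\mathcal N:=\{Y\in\mathcal X:h(Y)\le Y\}$. If $Y\in\mathcal N$, then $h(Y)=Y$ by (4), so $h(-Y)\le-Y$ and $-Y\in\mathcal N$. Applying superadditivity with $Y$ and with $-Y$ gives
$$
h(Z+Y)=h(Z)+Y\quad\text{for all }Z\in\mathcal X,\ Y\in\mathcal N.\tag{13}
$$
Thus $\mathcal N$ is an additive group. It contains the constants, and the pool $(S,0)$ shows that it contains $S$. By monotonicity it is closed under infima of uniformly bounded sequences, and hence under their suprema.

The events $B$ with $\mathbf 1_B\in\mathcal N$ therefore form a $\sigma$-algebra. It contains $\sigma(S)$, because
$$
\mathbf 1_{\{S>q\}}=\sup_{m\ge1}\min\{1,(mS-mq)^+\}.
$$
Since $q\mathbf 1_B=\min\{q,m\mathbf 1_B\}$ for $0\le q\le m$, all simple $\sigma(S)$-measurable variables belong to $\mathcal N$. By monotone approximation, so do all bounded ones.

If $Y=Y'$ on $B\in\sigma(S)$, then $|Y-Y'|\le m\mathbf 1_{B^c}$ for some $m$. Monotonicity and (13) give
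$$
h(Y)=h(Y')\quad\text{on }B.\tag{14}
$$

*Step 3: A fee persists at small scales.* It suffices to show that $h(Z)\ge\mathbb E[Z|S]$ for all $Z$, since then also $h(Z)\le-h(-Z)\le\mathbb E[Z|S]$. Suppose that this fails for some $Z$. By Lipschitz continuity we may take $Z$ simple. After subtracting a constant from $Z$, we find $\delta>0$ such that
$$
A:=\{h(Z)\le-4\delta,\ \mathbb E[Z|S]\ge0\}
$$
has positive probability. By IA, $A\in\sigma(S)$.

Let $0<s\le1$ satisfy $s\|Z\|_\infty\le2\delta$, and put $N=\lceil1/s\rceil$. Then $0\le Ns-1\le s$ and $N\le2/s$. On $A$,
$$
Nh(sZ)\le h(NsZ)\le h(Z)+s\|Z\|_\infty\le-2\delta .
$$
Hence
$$
h(sZ)\le-\delta s\quad\text{on }A.\tag{15}
$$

*Step 4: A dominated payoff.* Let $z_1,\dots,z_k$ be the values of $Z$. The restriction of $\mathbb P$ to $\sigma(S)$ is atomless, and hence so are the measures $B\mapsto\mathbb P(B\cap\{Z=z_l\})$ on $\sigma(S)$. Lyapunov's theorem [2] states that a finite vector of atomless finite measures has convex range. Thus every $B\in\sigma(S)$ can be divided into two parts that have equal mass under each of these measures.

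Halving $A$ repeatedly produces the binary digits of a $\sigma(S)$-measurable variable $W$. Under $\mathbb P(\,\cdot\,|A)$, it is uniform on $[0,1]$ and independent of $Z$. Set $W=0$ outside $A$.

For small $t>0$, let $X:=W(1+tZ)$. Approximate $W$ uniformly from below by nonnegative simple $\sigma(S)$-measurable variables. By (14), (15), and Lipschitz continuity, $h(tWZ)\le-\delta tW$. Then (13) gives
$$
h(X)\le(1-\delta t)W .
$$
Since $\mathbb E[Z|A]\ge0$, for all sufficiently small $t$ we have
$$
\mathbb E\Big[\frac1{1+tZ}\,\Big|\,A\Big]\le1+2t^2\|Z\|_\infty^2\le\frac1{1-\delta t}.
$$
Therefore, for $x\ge0$,
$$
\mathbb P(X\le x|A)=\mathbb E\Big[\min\Big\{1,\frac x{1+tZ}\Big\}\,\Big|\,A\Big]\le\min\Big\{1,\frac x{1-\delta t}\Big\}=\mathbb P\big((1-\delta t)W\le x\,\big|\,A\big).
$$
Both $X$ and $(1-\delta t)W$ are nonnegative and vanish outside $A$. Hence $X$ dominates $(1-\delta t)W$, and thus $h(X)$, in the first order. The dominance is strict, because $\mathbb E[h(X)]<\mathbb E[W]\le\mathbb E[X]$. The pool $(X,S-X)$ then satisfies (ii), a contradiction. ∎
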